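\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\Lp}{\mathbb{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Distributed Stochastic Optimization over Symmetric Dynamic Graphons:
Exact Worst-Case Thresholds and a Three-Halves Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus and distributed stochastic gradient descent (D-SGD) over dynamic graphons, that is, symmetric weights in $[0,1]$ on a continuum of nodes which vary measurably in time. We assume that on each of a sequence of time windows the averaged weights have algebraic connectivity at least $\lambda\in(0,1)$. Let $T_k$ be the integral of the consensus gain over the $k$th window. On a finite network, consensus follows as soon as $\sum_kT_k=\infty$. We prove that on a continuum it is guaranteed if and only if $\sum_k\min\{T_k,T_k^{-1/2}\}=\infty$. Otherwise it can fail even if every two nodes are linked during $99\%$ of every window. For windows of fixed length $T$ and $\lambda\leqslant1/2$, the worst-case exponential rate is $\lambda(1+T)^{-3/2}$ up to absolute constants. For strongly convex costs with Lipschitz gradients, we find a necessary and sufficient condition on the gains and windows for D-SGD to converge in mean square over all such graphons. With consensus gain $t^{-a}$, gradient gain $t^{-b}$ and windows of length $t^{\delta}$, where $0\leqslant a<b\leqslant1$ and $0\leqslant\delta<1$, the condition is $\delta<(a+2b)/3$, whereas on a large finite network it is $\delta<b$. For $b<1$ we also find the exact order of the worst-case error. The main tool is a Lyapunov norm built from the ranks of the nodes' states.
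\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} nodes of a distributed optimization algorithm minimize the average of their private cost functions by alternating local descent with averaging over a network (\cite{NO}, \cite{Swenson}). In finite undirected networks, averaging is very tolerant of changes in the topology. The network may be disconnected at every instant, and it may take longer and longer for the accumulated links to connect it (\cite{Moreau}, \cite{HT}). This paper determines how much of that tolerance survives when the number of nodes tends to infinity.

Chen, Li and Zong (\cite{CLZ1}, \cite{CLZ2}) used graphons (\cite{Lovasz}) to formulate the limiting problem. Each node $p\in[0,1]$ has a cost function $V(p,\cdot)$, and the nodes seek the solution $x^*$ of
\begin{align}\label{problem}
\min_{x\in\mathbb{R}^n}\int V(p,x)\,dp.
\end{align}
We consider their D-SGD algorithm with a graphon $A_t$ that depends on time:
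\begin{align}\label{dsgd}
dx_p(t)=\ &\alpha_1(t)\int A_t(p,q)\big(\hat x_q(t)-x_p(t)\big)dq\,dt\notag\\
&-\alpha_2(t)\nabla_xV(p,x_p(t))dt-\alpha_2(t)\Sigma\,dw_p(t).
\end{align}
Here $\hat x_q(t)=E[x_q(t)]$, $\alpha_1$ is the consensus gain, $\alpha_2$ is the gradient gain, $\Sigma\in\mathbb{R}^{n\times n}$, and the $w_p$ are independent standard Brownian motions. We refer to this model as the case $N=\infty$. We treat at the same time the network with $2\leqslant N<\infty$ nodes. There the node set is $\{1,\dots,N\}$, $\int\cdot\,dq$ means $\frac1N\sum_q$, and $\hat x_q(t)=x_q(t)$.

For a fixed connected graphon and strongly convex costs, \cite{CLZ2} proved that (\ref{dsgd}) converges to $x^*$ in mean square, uniformly over the nodes. Earlier results on the long-time behavior of graphon particle systems also concern fixed graphons (\cite{BW}). The asymptotic behavior under dynamic graphons is posed as an open problem in \cite{CLZ2}, together with explicit rates and nonlinear interactions. Mean field limits with evolving weights have been derived, for example, in \cite{CP}.

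Most of what is known about changing topologies concerns consensus alone. For finite networks, bounds in terms of joint connectivity appear in \cite{NOOT}--\cite{CCP}. Chen, Wang, Chen and Yin (\cite{CWCY}) found a critical growth exponent for the connectivity windows under communication noise. For symmetric graphons, Bonnet, Pouradier Duteil and Sigalotti (\cite{BPS}) proved exponential consensus when the average over every window of a fixed length $T$ has algebraic connectivity at least $\lambda$. The usual energy argument for such a condition treats the Laplacian as an arbitrary positive semidefinite operator and gives a rate of order $\lambda/(1+T^2)$. Chitour, Mason and Prandi (\cite{CMP}) showed that this order, and the associated series test for growing windows, are optimal for general degenerate gradient flows. In the negative direction, Hendrickx and Olshevsky (\cite{HO}) discovered that a continuum of symmetrically interacting agents can circulate forever. These works do not determine which windows a continuum can tolerate, either for consensus or for optimization.

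We answer both questions for symmetric weights in $[0,1]$ whose average over each window has algebraic connectivity at least $\lambda$. Our results are the following.
\begin{itemize}
\item We determine the worst-case contraction over a window on which the consensus gain has integral $T$. Up to constants depending only on $\lambda$, it is
\begin{align}\label{rho}
\rho_N(T)=\min\big\{T,\ \max\{T^{-1/2},N^{-1}\}\big\},
\end{align}
for all sufficiently large $N$ and for $N=\infty$. This gives an exact series test for $\mathcal{L}^\infty$-consensus, which replaces the theorems of \cite{Moreau}, \cite{HT} on a continuum.
\item We show that the worst-case $\mathcal{L}^2$ rate under the condition of \cite{BPS} is $\lambda(1+T)^{-3/2}$ up to absolute constants, for all $T>0$ and $0<\lambda\leqslant1/2$.
\item For strongly convex costs with Lipschitz gradients, we characterize the gains and windows for which (\ref{dsgd}) converges over all such graphons. For power laws this yields a critical window exponent and, if the gradient gain decays more slowly than $1/t$, the exact order of the worst-case error.
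\item We show that the same condition gives mean square convergence, averaged over the nodes, when the weights are multiplied by a symmetric function of the states that is bounded above and away from zero.
\end{itemize}

Section 2 contains the definitions and assumptions, and Section 3 states the results. Section 4 works out examples and Section 5 concludes.

\textbf{Notation}: The Euclidean norm is $\|\cdot\|$. The measure of a set $S$ of nodes is $|S|$, and $\one_S$ is its indicator. The symbol $\|\cdot\|_r$ stands for the $L^r$ norm on the node set and for the induced operator norm. We write $Pf=\int f(p)dp$ and $z_+=\max\{z,0\}$, and set $1/\infty=0$. The relation $X\lesssim Y$ means $X\leqslant CY$ for a constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\section{Preliminaries}

A graphon is a symmetric measurable function $W$ of two nodes with values in $[0,1]$. We use this word for finite $N$ as well. Its Laplacian, energy and algebraic connectivity are
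\begin{gather*}
(\Lp_Wf)(p)=\int W(p,q)(f(p)-f(q))dq,\qquad
\En_W(f)=\frac12\iint W(p,q)(f(p)-f(q))^2dpdq,\\
\lambda_2(W)=\inf_{f\text{ nonconstant}}\frac{\En_W(f)}{\|f-Pf\|_2^2}.
\end{gather*}
Since $W\leqslant1$, we have $\En_W(f)\leqslant\|f-Pf\|_2^2$. For $N=\infty$, testing with indicators of small sets of nodes of low degree gives
\begin{align}\label{degree}
\int W(p,q)dq\geqslant\lambda_2(W)\quad\text{for a.e. }p.
\end{align}

A dynamic graphon is a family $A=(A_t)_{t\geqslant0}$ of graphons that is jointly measurable in $(t,p,q)$. Throughout, $\alpha_1$ is positive and continuous. Let $\Phi(t,s)$ be the transition operator of the consensus equation $\dot x_t=-\alpha_1(t)\Lp_{A_t}x_t$. It preserves positivity, constants and the mean, so it is a contraction on every $L^r$. Its adjoint is the transition operator obtained by reversing time on $[s,t]$. We say that $A$ achieves $\mathcal{L}^\infty$-consensus if $\|\Phi(t,0)f-Pf\|_\infty\to0$ for every bounded $f$.

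Fix times $0=t_0<t_1<\cdots$ tending to infinity, and put
\[
I_k=[t_k,t_{k+1}),\qquad T_k=\int_{I_k}\alpha_1(t)dt,\qquad
\bar A_k=\frac1{T_k}\int_{I_k}\alpha_1(t)A_t\,dt.
\]

\begin{definition}
For $\lambda\in(0,1)$, the class $\mathcal{A}_N(\lambda)$ consists of all dynamic graphons with $\lambda_2(\bar A_k)\geqslant\lambda$ for every $k$.
\end{definition}

A member of this class may be disconnected at every instant. With $\rho_N$ as in (\ref{rho}), define
\[
R_N(s,t)=\sum_{k:\,I_k\subset[s,t]}\rho_N(T_k),\qquad
\Gamma(s,t)=\int_s^t\alpha_2(r)dr.
\]
Note that $\rho_N\leqslant1$. For the algorithm (\ref{dsgd}) we need two assumptions.

\begin{assumption}\label{ass:cost}
(i) $V(p,x)$ is integrable in $p$ and differentiable in $x$, and $\sup_p\|\nabla_xV(p,0)\|<\infty$. There are $\kappa,\kappa_2>0$ such that every $V(p,\cdot)$ is $\kappa_2$-strongly convex with a $\kappa$-Lipschitz gradient.
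(ii) The initial states are independent of the Brownian motions, their laws depend measurably on $p$, and $\sup_pE[\|x_p(0)\|^2]<\infty$.
\end{assumption}

\begin{assumption}\label{ass:gain}
The gain $\alpha_2$ is positive and continuous, $\alpha_2(t)\to0$, and $\Gamma(0,\infty)=\infty$.
\end{assumption}

Since the coefficients are Lipschitz, Picard iteration gives a unique solution of (\ref{dsgd}). Its laws are measurable in $p$, and its second moments are bounded uniformly in $p$ on bounded time intervals.

\section{Main Results}

We first treat consensus, then the D-SGD algorithm, and finally nonlinear interactions. All proofs are in the appendices.

\subsection{Consensus over Dynamic Graphons}

The variance decreases only when linked nodes have different states. We supplement it with a functional that also detects differences in rank. For $N<\infty$, put
\[
u_i=\frac{i-1/2}{N},\qquad g_i=\sqrt{1-u_i}-\sqrt{u_i},\qquad i=1,\dots,N.
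\]
For a real function $x$ on the nodes, define
\[
G(x)=\max_{\pi}\frac1N\sum_{p=1}^Ng_{\pi(p)}x(p),\qquad H(x)=\|x\|_2+G(x),
\]
where $\pi$ ranges over the permutations. The following lemma is the main estimate of the paper.

\begin{lemma}\label{lem:key}
Let $N<\infty$. If $Px=0$, then $\frac13\|x\|_1\leqslant G(x)\leqslant\|x\|_1$. Suppose that $\dot x_t=-\Lp_{A_t}x_t$ on $[0,T]$ with $Px_0=0$, and let $\lambda=\lambda_2\big(\frac1T\int_0^TA_tdt\big)$. Then $G(x_t)$ is nonincreasing, and
\begin{align}
G(x_T)&\leqslant\Big(1-\frac{\lambda^{3/2}\rho_N(T)}{200}\Big)G(x_0),\label{keyG}\\
H(x_T)&\leqslant\Big(1-\frac{\lambda T}{400(1+T)^{3/2}}\Big)H(x_0).\label{keyH}
\end{align}
\end{lemma}

These estimates pass to the continuum, and the next two theorems show that their dependence on $T$ is optimal.

\begin{theorem}\label{thm:consensus}
Let $\lambda\in(0,1)$, and let $\alpha_1$ and the windows be given.
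\begin{itemize}
\item[(i)] For $2\leqslant N\leqslant\infty$, $A\in\mathcal{A}_N(\lambda)$ and $s\leqslant t$,
\begin{align}\label{linfty}
\|\Phi(t,s)-P\|_\infty\leqslant3\exp\big(-\lambda^{3/2}R_N(s,t)/200\big).
\end{align}
\item[(ii)] There are positive constants $N_0,c,C$, depending only on $\lambda$, with the following property. For $N_0\leqslant N\leqslant\infty$ there exist $A\in\mathcal{A}_N(\lambda)$ and $f$ with $|f|\leqslant1$ and $Pf=0$ such that
\[
\|\Phi(t,0)f\|_1\geqslant c\exp\big(-CR_N(0,t)\big),\qquad t\geqslant0.
\]
Moreover, every pair of nodes has $A_t(p,q)=1$ during at least a fraction $\lambda$ of every window, measured by $\alpha_1(t)dt$.
\end{itemize}
In particular, every $A\in\mathcal{A}_\infty(\lambda)$ achieves $\mathcal{L}^\infty$-consensus if and only if
\begin{align}\label{series}
\sum_k\min\{T_k,T_k^{-1/2}\}=\infty.
\end{align}
\end{theorem}

For windows of fixed length we can also determine the dependence on $\lambda$. Take $N=\infty$ and $\alpha_1\equiv1$, and define the worst-case rate
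\[
r(T,\lambda)=\inf_A\ \liminf_{t\to\infty}\ -\frac1t\log\|\Phi(t,0)-P\|_2.
\]
The infimum is over the dynamic graphons with $\lambda_2\big(\frac1T\int_t^{t+T}A_sds\big)\geqslant\lambda$ for all $t\geqslant0$, which is the persistence condition of \cite{BPS}.

\begin{theorem}\label{thm:rate}
For $2\leqslant N\leqslant\infty$, every dynamic graphon satisfies
\begin{align}\label{ltwo}
\|\Phi(t,s)-P\|_2\leqslant2\exp\bigg(-\frac1{400}\sum_{I_k\subset[s,t]}\frac{\lambda_2(\bar A_k)\,T_k}{(1+T_k)^{3/2}}\bigg).
\end{align}
There is an absolute constant $C$ such that, for all $T>0$ and $0<\lambda\leqslant1/2$,
\begin{align}\label{law}
\frac{\lambda}{400(1+T)^{3/2}}\leqslant r(T,\lambda)\leqslant\frac{C\lambda}{(1+T)^{3/2}}.
\end{align}
\end{theorem}

\begin{remark}
The exponent has a simple origin. Suppose that the states are spread over an interval and that a node is linked only to the nodes within distance $\eta$ above it. It then moves at speed of order $\eta^2$ and dissipates energy at rate of order $\eta^3$. Taking $\eta=T^{-1/2}$, nodes can travel to meet one another during a window at a cost of only $T^{-1/2}$. Once their states agree, linking them costs nothing.

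Motion at speed $v$ with loss $v^{3/2}$ is the mechanism in the example of Hendrickx and Olshevsky (\cite{HO}), and both of our constructions use it. They add joint connectivity at a prescribed level and the dependence on $N$ and $\lambda$. Lemma \ref{lem:key} shows that no other way of varying the graphon is cheaper. The functional $G$ is a weighted Gini mean difference. Its use is inspired by the sorted partial sums of Lov\'asz and Simonovits (\cite{LS}) and the evolving sets of Morris and Peres (\cite{MP}).\hfill$\blacksquare$
\end{remark}

\subsection{Convergence of D-SGD Algorithm}

The decisive condition is that a fixed amount of gradient gain is eventually accompanied by an arbitrarily large amount of contraction:
\begin{align}\label{cond}
\lim_{s\to\infty,\ \Gamma(s,t)=h}R_N(s,t)=\infty\qquad\text{for every }h>0.
\end{align}

\begin{theorem}\label{thm:sgd}
Let $\lambda\in(0,1)$, and let Assumption \ref{ass:gain} hold.
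\begin{itemize}
\item[(i)] Let $2\leqslant N\leqslant\infty$. If (\ref{cond}) holds, then for every $A\in\mathcal{A}_N(\lambda)$ and all costs and initial states satisfying Assumption \ref{ass:cost},
\begin{align}\label{conv}
\lim_{t\to\infty}\esssup_pE\big[\|x_p(t)-x^*\|^2\big]=0.
\end{align}
\item[(ii)] Let $N_0\leqslant N\leqslant\infty$. If (\ref{cond}) fails, then there are $A\in\mathcal{A}_N(\lambda)$ and quadratic costs satisfying Assumption \ref{ass:cost} such that, for zero initial states and any $\Sigma$,
\[
\limsup_{t\to\infty}\int\|E[x_p(t)]-x^*\|\,dp>0.
\]
\end{itemize}
\end{theorem}

For power laws, both the threshold and the rate are explicit.

\begin{theorem}\label{thm:power}
Let $\lambda\in(0,1)$, $0\leqslant a<b\leqslant1$ and $0\leqslant\delta<1$. Suppose that the gains are continuous and that
\[
\alpha_1(t)\asymp(1+t)^{-a},\qquad\alpha_2(t)\asymp(1+t)^{-b},\qquad t_{k+1}-t_k\asymp(1+t_k)^\delta.
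\]
\begin{itemize}
\item[(i)] For $N=\infty$, condition (\ref{cond}) holds if and only if $\delta<(a+2b)/3$. For $N<\infty$, it holds if and only if $\delta<b$.
\item[(ii)] Let $N=\infty$, $\delta<(a+2b)/3$ and $b<1$, and put $\gamma=b-a-\frac32(\delta-a)_+$. Under Assumption \ref{ass:cost}, every $A\in\mathcal{A}_\infty(\lambda)$ gives
\[
\esssup_pE\big[\|x_p(t)-x^*\|^2\big]=O(t^{-2\gamma}).
\]
For some $A\in\mathcal{A}_\infty(\lambda)$, some quadratic costs and zero initial states, $\int E[\|x_p(t)-x^*\|^2]dp\asymp t^{-2\gamma}$ as $t\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Conditions (\ref{series}) and (\ref{cond}) are necessary for a guarantee over the whole class. An individual graphon may behave better. No regularity of $t\mapsto A_t$ is used. For $N=\infty$, the sufficiency statements therefore also cover adaptive graphons generated by feedback from the distributions of the states, provided that the realized graphon belongs to $\mathcal{A}_\infty(\lambda)$.\hfill$\blacksquare$
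\end{remark}

\subsection{Nonlinear Interactions}

Let $N=\infty$, and let $\phi:\mathbb{R}^n\times\mathbb{R}^n\to[\phi_0,1]$ be measurable and symmetric, with $\phi_0>0$. Replace the interaction term in (\ref{dsgd}) by
\begin{align}\label{nonlinear}
\alpha_1(t)\iint A_t(p,q)\,\phi(x_p(t),z)\,(z-x_p(t))\,\mu_{t,q}(dz)dq\,dt,
\end{align}
where $\mu_{t,q}$ is the law of $x_q(t)$. The nodes are coupled only through their laws, so they can all be realized on one standard probability space $\Omega$ with one Brownian motion. By a solution we mean such a realization $x_p(t,\omega)$ that is jointly measurable, adapted for each $p$, and has $\int E[\|x_p(t)\|^2]dp$ locally bounded in $t$.

\begin{theorem}\label{thm:nonlinear}
Let $N=\infty$ and $A\in\mathcal{A}_\infty(\lambda)$. If Assumptions \ref{ass:cost}--\ref{ass:gain} and (\ref{cond}) hold, then every solution with the interaction (\ref{nonlinear}) satisfies $\int E[\|x_p(t)-x^*\|^2]dp\to0$.
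\end{theorem}

\section{Examples}

Take $\alpha_1\equiv1$ and windows of length comparable to $(1+t)^\delta$, with $0\leqslant\delta<1$. The series (\ref{series}) behaves like $\int_1^\infty t^{-3\delta/2}dt$. Hence consensus on a continuum is guaranteed exactly when $\delta\leqslant2/3$. The test for general degenerate gradient flows in \cite{CMP} would require $\delta\leqslant1/2$, while a finite network tolerates every $\delta$. Formula (\ref{rho}) locates the crossover: in the worst case, a network of $N$ nodes behaves like a continuum as long as $T_k\leqslant N^2$.

Next take the gains used in the simulations of \cite{CLZ2}, namely $\alpha_1(t)=1.5(1+t)^{-0.6}$ and $\alpha_2(t)=(1+t)^{-0.85}$. The critical window exponent is $23/30$. For $\delta=0.8$, the algorithm converges over every member of $\mathcal{A}_N(\lambda)$ for every finite $N$, but it fails over some $A\in\mathcal{A}_\infty(\lambda)$.

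Keep this $A$ and lower the consensus gain to $(1+t)^{-0.8}$. Both gains vary by a bounded factor on each window, so $A\in\mathcal{A}_\infty(\lambda')$ for the new gain and some $\lambda'>0$. Theorem \ref{thm:power} now gives convergence, with mean square error $O(t^{-0.1})$. Thus weakening the coupling can restore convergence over the same graphon.

\section{Conclusions and Future Works}

For symmetric dynamic graphons whose window averages are uniformly connected, we have determined which windows and gains guarantee consensus and the convergence of D-SGD. The answer differs from that for finite networks, and also from that for general degenerate gradient flows. Lemma \ref{lem:key} uses both the symmetry and the pointwise bound on the weights, so the exponents for balanced directed graphons and for unbounded graphons remain to be found. It would also be interesting to know whether gradient tracking changes the threshold, and whether Theorem \ref{thm:nonlinear} holds uniformly over the nodes.

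\appendices
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesectiondis}{\Roman{section}}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{}

\emph{Proof of Lemma \ref{lem:key}:}

\emph{Step 1: Properties of $G$.}
The function $g(u)=\sqrt{1-u}-\sqrt u$ is odd about $1/2$, and it satisfies $|g|\leqslant1$ and $g'\leqslant-\sqrt2$. Hence $G$ is a seminorm that vanishes on constants, and $G(x)\leqslant\|x\|_1$. The maximum defining $G(x)$ is attained by ranking the nodes in decreasing order of $x$. We break ties by label. The same ranking is optimal for every indicator $\one_{\{x>y\}}$, so
\begin{align}\label{layer}
G(x)=\int_{\mathbb{R}}G(\one_{\{x>y\}})dy.
\end{align}
If $|S|=\beta\leqslant1/2$, then
\[
G(\one_S)\geqslant\frac{\sqrt2}N\sum_{i\leqslant\beta N}\Big(\frac12-u_i\Big)=\frac{\beta(1-\beta)}{\sqrt2}=\frac{\|\one_S-\beta\|_1}{2\sqrt2}.
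\]
By complementation, the inequality between the first and last terms holds for all $S$. Then (\ref{layer}) gives $\|x-Px\|_1\leqslant3G(x)$.

Let $x_t$ be any solution, and let $\pi_t$ be its ranking. Write
\[
X_t(p,q)=|x_t(p)-x_t(q)|,\qquad D_t(p,q)=|g_{\pi_t(p)}-g_{\pi_t(q)}|.
\]
For a.e.\ $t$, both $x_t$ and $G(x_t)$ are differentiable. The function $s\mapsto G(x_s)-\frac1N\sum_pg_{\pi_t(p)}x_s(p)$ is nonnegative and vanishes at $s=t$, so its derivative there is zero. By the symmetry of $A_t$,
\begin{align}\label{dissip}
-\frac d{dt}G(x_t)=\frac12\iint A_tX_tD_t,\qquad
-\frac d{dt}\|x_t\|_2^2=\iint A_tX_t^2=2\En_{A_t}(x_t).
\end{align}
Thus $G$ and $H$ are nonincreasing, and we may assume that $\lambda>0$.

\emph{Step 2: A counting estimate.}
We claim that, for $1\leqslant k<N$ and $\theta>0$,
\begin{align}\label{count}
N^{-2}\,\#\{(i,j):i\leqslant k<j,\ g_i-g_j\leqslant\theta\}\leqslant20\,\theta^2k/N.
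\end{align}
Put $u=k/N$. Any such pair has $u_i<u<u_j$ and $\sqrt{u_j}-\sqrt{u_i}\leqslant\theta$. Therefore
\[
u-u_i\leqslant\min\{u,2\theta\sqrt u\},\qquad u_j-u\leqslant2\theta\sqrt u+\theta^2.
\]
The numbers $N(u-u_i)$ and $N(u_j-u)$ belong to $\{\frac12,\frac32,\dots\}$. This set has at most $2z$ elements in $[0,z]$. Hence the left side of (\ref{count}) is at most
\[
4\min\{u,2\theta\sqrt u\}\,(2\theta\sqrt u+\theta^2)\leqslant20\theta^2u.
\]

\emph{Step 3: Proof of (\ref{keyG}).}
By (\ref{layer}), the triangle inequality for $G$ and complementation, it suffices to treat $x_0=\one_S$ with $\beta=|S|\leqslant1/2$. Then $0\leqslant x_t\leqslant1$ and $Px_t=\beta$. Put
\[
v(t)=\frac12\iint A_tX_t,\qquad\Lambda=\int_0^Tv(t)dt,\qquad\Delta=G(x_0)-G(x_T).
\]
The equation gives $\|x_t-x_0\|_1\leqslant2\Lambda$. Since $x_0$ is an indicator and $A_t\leqslant1$,
\[
\En_{A_t}(x_0)=\frac12\iint A_tX_0\leqslant v(t)+\|x_t-x_0\|_1\leqslant v(t)+2\Lambda.
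\]
Integrating in $t$ yields $\lambda T\beta(1-\beta)\leqslant(1+2T)\Lambda$. Thus
\begin{align}\label{flow}
\Lambda\geqslant\beta Tm,\qquad\text{where }m=\frac{\lambda}{6\max\{1,T\}}.
\end{align}

Now split the pairs according to whether $D_t>\theta$. The quantity $X_t(p,q)$ is the length of the set of levels $y$ that separate $x_t(p)$ from $x_t(q)$. Applying (\ref{count}) at each level gives
\[
\frac12\iint X_t\one_{\{D_t\leqslant\theta\}}\leqslant20\theta^2\int_0^1|\{x_t>y\}|dy=20\theta^2\beta.
\]
The remaining pairs are controlled by (\ref{dissip}), so
\[
\Lambda\leqslant\Delta/\theta+20\theta^2\beta T.
\]
Choose $\theta=\sqrt{m/40}$. By (\ref{flow}),
\[
\Delta\geqslant\frac{\beta Tm^{3/2}}{2\sqrt{40}}\geqslant\frac{\beta\lambda^{3/2}}{200}\min\{T,T^{-1/2}\}.
\]
Also $D_t(p,q)\geqslant1/N$ for $p\neq q$, so $\Delta\geqslant\Lambda/N\geqslant\beta\lambda\min\{T,1\}/(6N)$. Since $\lambda\leqslant1$ and $G(x_0)\leqslant\beta$, these two bounds prove (\ref{keyG}).

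\emph{Step 4: Proof of (\ref{keyH}).}
Now let $Px_0=0$ and $\|x_0\|_2=1$, and put $\Delta=H(x_0)-H(x_T)$. Define
\[
e_t(p)=\int A_tX_t(X_t+D_t)(p,q)\,dq.
\]
By (\ref{dissip}) and $1-\|x_T\|_2^2\leqslant2(1-\|x_T\|_2)$,
\begin{align}\label{total}
\int_0^T\!\!\int e_t(p)dpdt\leqslant2\Delta,\qquad\int_0^T\En_{A_t}(x_t)dt\leqslant\Delta.
\end{align}

Fix a node $p$ with $r=\max_{t\leqslant T}|x_t(p)-x_0(p)|>0$, and let $\theta=r/(12\sqrt{1+T})$. Suppose that $x_t(p)\geqslant r/4$. Call a node $q\neq p$ close if $X_t(p,q)\leqslant\theta$ and $D_t(p,q)\leqslant\theta$. A close node has $x_t(q)\geqslant r/8$. Since $\|x_t\|_2\leqslant1$, the ranks $i=\pi_t(p)$ and $j=\pi_t(q)$ satisfy $u_i,u_j\leqslant64/r^2$. Hence
\[
|u_i-u_j|=|\sqrt{u_i}-\sqrt{u_j}|\,(\sqrt{u_i}+\sqrt{u_j})\leqslant16\theta/r,
\]
and the close nodes have measure at most $32\theta/r$. The same holds if $x_t(p)\leqslant-r/4$, with $1-u$ in place of $u$. Every other node satisfies $X_t\leqslant X_t(X_t+D_t)/\theta$. Consequently,
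\[
|\dot x_t(p)|\leqslant\frac{32\theta^2}r+\frac{e_t(p)}\theta\qquad\text{whenever }|x_t(p)|\geqslant r/4.
\]

The range of $t\mapsto x_t(p)$ is an interval of length at least $r$. Its part outside $(-r/4,r/4)$ has length at least $r/2$. Therefore
\[
\frac r2\leqslant\frac{32T\theta^2}r+\frac1\theta\int_0^Te_t(p)dt\leqslant\frac r4+\frac1\theta\int_0^Te_t(p)dt,
\]
which gives $r^2\leqslant48\sqrt{1+T}\int_0^Te_t(p)dt$. Integrating over $p$ and using (\ref{total}), we obtain
\[
\|x_t-x_0\|_2^2\leqslant96\sqrt{1+T}\,\Delta,\qquad0\leqslant t\leqslant T.
\]
It follows that
\[
\lambda T\leqslant\int_0^T\En_{A_t}(x_0)dt\leqslant2\int_0^T\big(\En_{A_t}(x_t)+\|x_t-x_0\|_2^2\big)dt\leqslant192(1+T)^{3/2}\Delta.
\]
Since $H(x_0)\leqslant2$, this proves (\ref{keyH}).\hfill$\blacksquare$

\vskip 1.5mm
\emph{Proof of Theorem \ref{thm:consensus} (i) and of (\ref{ltwo}):}
Let $N<\infty$. Use $\int_0^t\alpha_1$ as the time variable. Apply Lemma \ref{lem:key} on each window contained in $[s,t]$, and use monotonicity on the rest of $[s,t]$. This gives (\ref{ltwo}), and it gives (\ref{linfty}) with the norm $\|\cdot\|_1$ on the left.

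Let $N=\infty$. Partition $[0,1]$ into $2^m$ equal intervals. For a bounded function $f$, let $f^m$ and $A^m_t$ be the block averages of $f$ and $A_t$. The energies of $A_t^m$ and $A_t$ agree on step functions. Hence the resulting network with $2^m$ nodes has algebraic connectivity at least $\lambda_2(\bar A_k)$ on the $k$th window. Let $\Phi^m$ be the transition operator of $A^m$. Variation of constants gives
\[
\|\Phi^m(t,s)f^m-\Phi(t,s)f\|_1\leqslant\|f^m-f\|_1+2\|f\|_\infty\int_s^t\alpha_1(r)\iint|A^m_r-A_r|\,dr.
\]
The right side tends to zero by dominated convergence. The functions on the left are uniformly bounded, so they also converge in $L^2$. Since $\rho_{2^m}\geqslant\rho_\infty$ and bounded functions are dense, both operator bounds pass to the limit.

Finally, reversing time on $[s,t]$ leaves the window averages unchanged. The $L^1$ bound therefore holds for the adjoint of $\Phi(t,s)-P$, which is (\ref{linfty}).\hfill$\blacksquare$

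\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section{}

\emph{Proof of Theorem \ref{thm:consensus} (ii):}
Constants in this proof depend only on $\lambda$. Put $\ell=(1-\lambda)/2$, $\omega=\pi/\ell$ and $M=\lfloor N/2\rfloor$. Choose $N_0$ so that $2/M\leqslant\ell/2$ for $N\geqslant N_0$.

Let $\mathbb{T}$ be the circle $\mathbb{R}/\mathbb{Z}$ if $N=\infty$, and its subgroup of order $M$ otherwise. Identify the nodes with two copies $\mathbb{T}_+$ and $\mathbb{T}_-$ of $\mathbb{T}$, plus one spare node if $N$ is odd. The two copies have the same measure, which is at least $1/3$. Define an even function $y$ on the circle by $y(\theta)=\cos\omega\theta$ for $|\theta|<\ell/2$, and $y(\theta)=0$ elsewhere.

\emph{Step 1: The graphon.}
On the window $I_k$, write $T=T_k$ and use the time variable $s=\int_{t_k}^t\alpha_1\in[0,T]$. Let
\[
\eta=\max\{7T^{-1/2},2/M\}.
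\]
If $\eta>\ell/2$, then $T<196/\ell^2$, and we call the window short. On a short window, all nodes are declared idle, and $p\in\mathbb{T}_\pm$ has the phase $\theta_p=p$. On any other window, let $\theta_p=p+s/T$. Call $p$ active if $|\theta_p|<\ell/2$ and idle otherwise. The spare node is always idle. The phases are continuous modulo $1$ from one window to the next.

Link any two idle nodes with weight $1$. Link two nodes $p,q$ of the same copy, not both idle, with weight $w(s)$ if
\[
\sigma=-(\theta_p+\theta_q)\ \text{ lies in }[\eta/2,\eta]\ \text{ modulo }1.
\]
All other weights are zero. This rule is symmetric in $p$ and $q$.

It remains to define $w(s)$. As $q$ ranges over a copy, $\sigma$ is uniformly distributed on the coset $\mathbb{T}-2s/T$, whatever $p$ is. Let $\nu_s$ be the image of the node measure on that copy under $q\mapsto\sigma$, restricted to $[\eta/2,\eta]$. Its mass is at least $\eta/12$, because $\eta\geqslant2/M$. Since $\omega\eta\leqslant\pi/2$,
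\[
\int\frac{\sin\omega\sigma}{\omega}\,\nu_s(d\sigma)\geqslant\frac{\eta^2}{12\pi}\geqslant\frac1T.
\]
We can therefore choose $w(s)\in(0,1]$ such that
\begin{align}\label{speed}
w(s)\int\sin\omega\sigma\,\nu_s(d\sigma)=\frac\omega T.
\end{align}
Each node is active for at most a fraction $\ell$ of a window. Every pair thus has weight $1$ for a fraction at least $1-2\ell=\lambda$. Hence $\bar A_k\geqslant\lambda$ pointwise, and $A\in\mathcal{A}_N(\lambda)$.

\emph{Step 2: A traveling subsolution.}
Call a function odd if it changes sign when the copies are exchanged and vanishes at the spare node. The Laplacian preserves odd functions, and an odd function has integral zero over the idle nodes. On $\mathbb{T}_+$, the Laplacian therefore acts on odd functions as an operator $\Lp^+$ with two parts. The first is the Laplacian of the links of weight $w(s)$. The second is multiplication by a nonnegative function, equal to the measure of the idle set at idle nodes and to zero at active nodes. The evolution generated by $-\Lp^+$ preserves positivity, so it obeys the comparison principle.

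Put $Y(p)=y(\theta_p)$ on $\mathbb{T}_+$. Suppose that $p$ is active and linked to $q$. Since $y$ is even and $\theta_p+\sigma\in(-\ell/2,\ell)$,
\[
Y(q)=y(\theta_p+\sigma)\geqslant\cos\omega(\theta_p+\sigma).
\]
Use (\ref{speed}) and the inequality $1-\cos z\leqslant z\sin z$ on $[0,\pi/2]$. We get
\begin{align*}
-(\Lp^+Y)(p)&\geqslant-w(s)\int\big(\sin\omega\theta_p\sin\omega\sigma+\cos\omega\theta_p\,(1-\cos\omega\sigma)\big)\nu_s(d\sigma)\\
&\geqslant\partial_sY(p)-\frac{\omega^2\eta}TY(p).
\end{align*}
At an idle node on a window that is not short, $Y(p)=0$, $\partial_sY(p)=0$ a.e., and $-(\Lp^+Y)(p)\geqslant0$. So the same inequality holds there. On a short window, $\partial_sY=0$ and $\Lp^+Y=Y$.

Return to the original time. Let $\varepsilon(t)=\alpha_1(t)$ on short windows and $\varepsilon(t)=\alpha_1(t)\omega^2\eta/T$ on the others. We have shown that
\begin{align}\label{subsol}
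\dot Y_t\leqslant-\alpha_1(t)\Lp^+Y_t+\varepsilon(t)Y_t,\qquad0\leqslant Y_t\leqslant1.
\end{align}
On both kinds of window, $\int_{I_k}\varepsilon\leqslant C\rho_N(T_k)$. Any time interval overlaps at most two windows that it does not contain. Also $y\geqslant1/2$ on an arc of length $\ell/2\geqslant2/M$. Hence, for all $t'\leqslant t$,
\begin{align}\label{loss}
\int_{t'}^t\varepsilon(r)dr\leqslant C\big(R_N(t',t)+2\big),\qquad\int_{\mathbb{T}_+}Y_t(p)dp\geqslant\frac{\ell}{24}.
\end{align}

Let $f$ be the odd extension of $Y_0$. By (\ref{subsol}) and comparison, $\Phi(t,0)f\geqslant e^{-\int_0^t\varepsilon}Y_t$ on $\mathbb{T}_+$. Together with (\ref{loss}), this proves (ii). The test (\ref{series}) follows from (i) and (ii).\hfill$\blacksquare$

\vskip 1.5mm
\emph{Proof of (\ref{law}):}
The lower bound follows from (\ref{ltwo}) with $t_k=kT$. For the upper bound we construct a periodic graphon in which moving nodes connect a binary tree of stationary groups. All constants in this proof are absolute.

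\emph{Step 1: The graphon.}
Let $\tau=T/2\geqslant2$, let $J\geqslant1$ be an integer, and put $\nu=2^{-6J/5}$. A dyadic interval $K\subset[0,1]$ of length $2^{-j}$ is said to have level $j$, and $K'$ denotes its parent. Partition the nodes into \emph{stations} $S_K$, for levels $0\leqslant j\leqslant J$, and sets of \emph{couriers} $C_K$, for levels $1\leqslant j\leqslant J$. Their measures are
\[
|S_K|=s_j=2^{-11j/10}/Z,\qquad|C_K|=c_j=\nu2^{j/5}/Z,
\]
where the normalizing constant satisfies $1\leqslant Z\leqslant17$. The couriers of level $j$ have total measure $m_j=2^jc_j$, and $m_J=1/Z$.

Define a reference motion $z_t$ for $0\leqslant t\leqslant\tau$. On $S_K$ it is constant and equal to the midpoint of $K$. The couriers in $C_K$ follow a common $\tau$-periodic path with uniformly distributed phases. This path crosses $K$ once upward and once downward at speed $v_j=4\cdot2^{-j}/\tau\leqslant1$. It rests for time $\tau/4$ at the midpoint of $K$, and for time $\tau/4$ at the midpoint of $K'$, which is an endpoint of $K$. At every time, the rising couriers of level $j$ have measure $m_j/4$ and positions uniformly distributed on $[0,1]$. The same is true of the falling ones.

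Divide $[0,1]$ into $n_j=\lceil v_j^{-1/2}\rceil\asymp v_j^{-1/2}$ equal cells. Let $\mathcal{D}_{j,t}$ be the set of pairs $(p,q)$ such that $p$ is a moving courier of level $j$, $q$ is a moving courier of level $J$, and $z_t(p),z_t(q)$ lie in the same one of these cells. This set has measure at most $m_j/n_j$. Put $A_t=1$ on the sets $\mathcal{D}_{j,t}$ and their transposes, and between each resting courier and the station at which it rests. Put $A_t=0$ elsewhere.

\emph{Step 2: Connectivity.}
Let $\bar A$ be the average of $A_t$ over $[0,\tau]$. It is at least $1/4$ on $C_K\times(S_K\cup S_{K'})$. Given $f\in L^2$, let $f_K$ be its mean on $S_K$. For $K$ of level $j\geqslant1$, put
\begin{align*}
e_K&=\int_{C_K}\int_{S_K\cup S_{K'}}(f(p)-f(q))^2dqdp\\
&=\sum_{L\in\{K,K'\}}\Big(|S_L|\int_{C_K}(f-f_L)^2+c_j\int_{S_L}(f-f_L)^2\Big).
\end{align*}
Then $\sum_Ke_K\leqslant4\En_{\bar A}(f)$. Let $\tilde f$ equal $f_K$ on $S_K$ and on $C_K$. Since $s_j,c_j\gtrsim\nu$, the second expression for $e_K$ gives
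\[
\|f-\tilde f\|_2^2\lesssim\frac1\nu\sum_Ke_K,\qquad(f_K-f_{K'})^2\leqslant\frac{2e_K}{s_jc_j}\lesssim\frac{2^{9j/10}e_K}{\nu}.
\]
Apply the Cauchy--Schwarz inequality along the ancestors of $K$, with weights $2^{j/10}$. Writing $j(L)$ for the level of $L$, we get
\[
(f_K-f_{[0,1]})^2\lesssim\frac1\nu\sum_{L\supseteq K,\ j(L)\geqslant1}2^{j(L)}e_L.
\]
By symmetry, the stations and couriers of all subintervals of $L$ have total measure at most $2^{-j(L)}$. Hence $\|\tilde f-f_{[0,1]}\|_2^2\lesssim\nu^{-1}\sum_Le_L$. It follows that $\lambda_2(\bar A)\geqslant c_*\nu$ for an absolute constant $c_*>0$.

\emph{Step 3: Dissipation.}
Put $F^0_t(p,q)=2n_j\dot z_t(p)/m_J$ on $\mathcal{D}_{j,t}$, and $F_t^0=0$ off these sets. Then $\int F^0_t(p,q)dq=\dot z_t(p)$. Also $\int F^0_t(p,q)dp=0$, because rising and falling couriers cancel in each cell. Thus $F_t(p,q)=F^0_t(p,q)-F^0_t(q,p)$ is antisymmetric, is supported where $A_t=1$, and satisfies $\int F_t(p,q)dq=\dot z_t(p)$. Consequently,
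\[
\Big|\int\dot z_tf\Big|=\frac12\Big|\iint F_t(p,q)(f(p)-f(q))\Big|\leqslant\|F_t\|_2\,\En_{A_t}(f)^{1/2}
\]
for every $f\in L^2$. The links to stations join nodes with equal values of $z_t$. Therefore
\[
\En_{A_t}(z_t)+\|F_t\|_2^2\lesssim\sum_{j=1}^J\frac{m_j}{n_j}\big(n_j^{-2}+n_j^2v_j^2\big)
\lesssim\nu\tau^{-3/2}\sum_{j=1}^J2^{(6/5-3/2)j}\lesssim\nu\tau^{-3/2}.
\]

Let $x_t=\Phi(t,0)z_0$. Write $E_x=\En_{A_t}(x_t)^{1/2}$ and $E_z=\En_{A_t}(z_t)^{1/2}$. Then
\[
\frac12\frac d{dt}\|x_t-z_t\|_2^2\leqslant-E_x^2+E_xE_z+\|F_t\|_2(E_x+E_z)\leqslant-\frac12E_x^2+\frac32\big(E_z^2+\|F_t\|_2^2\big).
\]
Since $x_0=z_0$, integration gives $\int_0^\tau E_x^2dt\lesssim\nu\tau^{-1/2}$. The moving couriers of level $J$ ensure that $\|z_0-Pz_0\|_2\gtrsim1$. The variance of $x_t$ decreases at rate $2E_x^2$, so $\Psi=\Phi(\tau,0)$ satisfies
\[
\|\Psi-P\|_2^2\geqslant1-C\nu\tau^{-1/2}.
\]

\emph{Step 4: Conclusion.}
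Extend the graphon by $A_t=A_{T-t}$ on $[\tau,T]$ and then periodically, a reflection also used in \cite{CMP}. Every window of length $T$ has average $\bar A$. Since $\Phi(T,0)=\Psi^*\Psi$,
\[
\|\Phi(kT,0)-P\|_2=\|\Psi-P\|_2^{2k}.
\]
Hence there is an absolute constant $T_*\geqslant4$ such that $r(T,c_*\nu)\lesssim\nu T^{-3/2}$ for $T\geqslant T_*$.

If $T\geqslant T_*$ and $\lambda\leqslant2^{-6/5}c_*$, take the largest $J$ with $c_*\nu\geqslant\lambda$. Then $\nu\asymp\lambda$, and the upper bound follows. If $T\geqslant T_*$ and $2^{-6/5}c_*<\lambda\leqslant1/2$, use the graphon of Theorem \ref{thm:consensus} (ii) with connectivity $1/2$ and $t_k=kT$. It is $T$-periodic and has rate $O(T^{-3/2})$. If $T<T_*$, use $A\equiv\lambda$, which has rate $\lambda$.\hfill$\blacksquare$

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section{}

\emph{Proof of Theorem \ref{thm:sgd}:}
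(i) The function $\xi(p)=\nabla_xV(p,x^*)$ is bounded, and $P\xi=0$. We remove its effect by a corrector, in the spirit of the perturbation methods of stochastic approximation (\cite{KY}). Put
\[
\chi_t=-\int_0^t\alpha_2(s)e^{-\Gamma(s,t)}\Phi(t,s)\xi\,ds,
\]
so that $\dot\chi_t=-\alpha_1\Lp_{A_t}\chi_t-\alpha_2(\chi_t+\xi)$. Apply (\ref{linfty}) to the scalar projections of $\xi$. With $c=\lambda^{3/2}/200$, this gives
\begin{align}\label{corrector}
\|\chi_t\|_\infty\leqslant3\|\xi\|_\infty\int_0^t\alpha_2(s)e^{-\Gamma(s,t)-cR_N(s,t)}ds.
\end{align}
Substitute $h=\Gamma(s,t)$. For fixed $h$, we have $s\to\infty$ as $t\to\infty$. By (\ref{cond}) and dominated convergence, $\|\chi_t\|_\infty\to0$.

Let $e_p=x_p-x^*-\chi_t(p)$ and $\hat e_q=\hat x_q-x^*-\chi_t(q)$. Then
\begin{align}\label{error}
de_p=\alpha_1\int A_t(p,q)(\hat e_q-e_p)dq\,dt-\alpha_2\big(\nabla_xV(p,x_p)-\xi(p)-\chi_t(p)\big)dt-\alpha_2\Sigma\,dw_p.
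\end{align}
Add and subtract $\nabla_xV(p,x^*+\chi_t(p))$. By Assumption \ref{ass:cost},
\begin{align}\label{monotone}
2e_p^{\mathsf T}\big(\nabla_xV(p,x_p)-\xi(p)-\chi_t(p)\big)
&\geqslant2\kappa_2\|e_p\|^2-2(\kappa+1)\|e_p\|\,\|\chi_t\|_\infty\notag\\
&\geqslant\kappa_2\|e_p\|^2-C\|\chi_t\|_\infty^2.
\end{align}
Put $W_t(p)=E[\|e_p(t)\|^2]$. For either meaning of $\hat x_q$, we have $2E[e_p^{\mathsf T}\hat e_q]\leqslant W_t(p)+W_t(q)$. The It\^o formula now gives
\begin{align}\label{Wineq}
\dot W_t\leqslant-\alpha_1\Lp_{A_t}W_t-\kappa_2\alpha_2W_t+C\alpha_2\,\zeta(t),
\end{align}
where $\zeta(t)=\|\chi_t\|_\infty^2+\alpha_2(t)$. Since $\Phi$ preserves positivity and constants,
\begin{align}\label{Wbound}
\|W_t\|_\infty\leqslant e^{-\kappa_2\Gamma(0,t)}\|W_0\|_\infty+C\int_0^t\alpha_2(s)e^{-\kappa_2\Gamma(s,t)}\zeta(s)ds.
\end{align}
We have $\zeta(t)\to0$ and $\Gamma(0,\infty)=\infty$, so $\|W_t\|_\infty\to0$. This proves (\ref{conv}).

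(ii) Take the graphon from the proof of Theorem \ref{thm:consensus} (ii). Let $f=\pm1$ on $\mathbb{T}_\pm$ and $f=0$ at the spare node. Fix a unit vector $v$, and let $V(p,x)=\frac12\|x-f(p)v\|^2$. Then $x^*=0$.

The function $m_t(p)=v^{\mathsf T}E[x_p(t)]$ solves a linear equation with odd forcing and zero initial value, so it is odd. On $\mathbb{T}_+$ it satisfies
\[
\dot m_t=-\alpha_1\Lp^+m_t+\alpha_2(1-m_t).
\]
Let $B$ solve $\dot B=\alpha_2-(\alpha_2+\varepsilon)B$ with $B(0)=0$. By (\ref{subsol}),
\[
\frac d{dt}(BY_t)\leqslant-\alpha_1\Lp^+(BY_t)+\alpha_2(1-BY_t).
\]
Hence $m_t\geqslant B(t)Y_t$ on $\mathbb{T}_+$. By (\ref{loss}),
\begin{align}\label{bias}
\int\|E[x_p(t)]-x^*\|dp\geqslant c\int_0^t\alpha_2(s)e^{-\Gamma(s,t)-CR_N(s,t)}ds.
\end{align}
If (\ref{cond}) fails, there are $h>0$, $K<\infty$ and arbitrarily late intervals $[s,t]$ with $\Gamma(s,t)=h$ and $R_N(s,t)\leqslant K$. At their right endpoints, the right side of (\ref{bias}) is at least $che^{-h-CK}$.\hfill$\blacksquare$

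\vskip 1.5mm
\emph{Proof of Theorem \ref{thm:power}:}
(i) Let $\gamma_\infty=b-a-\frac32(\delta-a)_+$, and let $\gamma_N=b-\max\{a,\delta\}$ for $N<\infty$. The ratio $(1+t_{k+1})/(1+t_k)$ is bounded, so $T_k\asymp(1+t_k)^{\delta-a}$. For fixed $N$, it follows that
\[
\rho_N(T_k)\asymp\int_{I_k}(1+r)^{\gamma_N-b}dr.
\]
Allowing for the two windows at the ends of $[s,t]$, we get
\begin{align}\label{Rpower}
c\int_s^t(1+r)^{\gamma_N-b}dr-2\leqslant R_N(s,t)\leqslant C\int_s^t(1+r)^{\gamma_N-b}dr.
\end{align}
Since $\alpha_2(r)\asymp(1+r)^{-b}$, condition (\ref{cond}) is equivalent to $\gamma_N>0$. This is the assertion.

(ii) For $\sigma\in[0,1)$, $c>0$ and any real $m$, L'Hospital's rule gives
\begin{align}\label{hospital}
\int_0^t(1+s)^m\exp\Big(-c\int_s^t(1+r)^{-\sigma}dr\Big)ds\asymp t^{m+\sigma},\qquad t\to\infty.
\end{align}
Take $m=-b$ and $\sigma=b-\gamma$. Then (\ref{corrector}) and (\ref{Rpower}) give $\|\chi_t\|_\infty\lesssim t^{-\gamma}$. Moreover, $\Gamma(s,t)\lesssim\int_s^t(1+r)^{\gamma-b}dr$, so the right side of (\ref{bias}) is at least a constant times $t^{-\gamma}$. By Jensen's inequality, this proves the lower bound.

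For the upper bound, let $U_t(p)=E[\|x_p(t)-E[x_p(t)]\|^2]$ and $d_t(p)=\int A_t(p,q)dq$. The It\^o formula and the monotonicity of $\nabla_xV(p,\cdot)$ give
\[
\dot U_t(p)\leqslant-2\alpha_1d_t(p)U_t(p)+\alpha_2^2\operatorname{Tr}(\Sigma^{\mathsf T}\Sigma).
\]
Now put $\sigma=\max\{a,\delta\}$. By (\ref{degree}), for a.e.\ $p$,
\[
\int_s^t\alpha_1(r)d_r(p)dr\geqslant\lambda\sum_{I_k\subset[s,t]}\min\{T_k,1\}\geqslant c\int_s^t(1+r)^{-\sigma}dr-2.
\]
Thus (\ref{hospital}) gives $\|U_t\|_\infty\lesssim t^{\sigma-2b}\lesssim t^{-2\gamma}$, where we used $\gamma\leqslant b-\sigma$.

Take expectations in (\ref{error}). Replacing $E[\nabla_xV(p,x_p)]$ by $\nabla_xV(p,E[x_p])$ causes an error of at most $\kappa U_t(p)^{1/2}$. The argument for (\ref{Wineq}) and (\ref{Wbound}) therefore applies to $W_t(p)=\|E[e_p(t)]\|^2$, with
\[
\zeta(t)=\|\chi_t\|_\infty^2+\|U_t\|_\infty\lesssim(1+t)^{-2\gamma}.
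\]
Since $b<1$, (\ref{hospital}) gives $\|W_t\|_\infty\lesssim t^{-2\gamma}$. Finally,
\[
E[\|x_p(t)-x^*\|^2]\leqslant U_t(p)+2W_t(p)+2\|\chi_t(p)\|^2,
\]
which completes the proof.\hfill$\blacksquare$

\vskip 1.5mm
\emph{Proof of Theorem \ref{thm:nonlinear}:}
Regard $[0,1]\times\Omega$ as the node set. It is a standard atomless probability space, hence isomorphic to $[0,1]$. Along the given solution, define
\[
\widehat A_t\big((p,\omega),(q,\omega')\big)=A_t(p,q)\,\phi\big(x_p(t,\omega),x_q(t,\omega')\big).
\]
This is a dynamic graphon, and the term (\ref{nonlinear}) equals $-\alpha_1\Lp_{\widehat A_t}x\,dt$.

For $f\in L^2([0,1]\times\Omega)$, let $\bar f(p)=E[f(p,\cdot)]$. The energy of $f$ for the $k$th window average of $\widehat A$ is at least
\[
\phi_0\Big(\En_{\bar A_k}(\bar f)+\iint\bar A_k(p,q)\,E\big[(f(p,\cdot)-\bar f(p))^2\big]dqdp\Big).
\]
By (\ref{degree}), this is at least $\phi_0\lambda\|f-Pf\|_2^2$. Hence $\widehat A\in\mathcal{A}_\infty(\phi_0\lambda)$.

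Define $\chi_t$ as in the proof of Theorem \ref{thm:sgd}, using $\widehat A$. Then $\|\chi_t\|_\infty\to0$ by (\ref{cond}). For a.e.\ $p$, the process $\chi_t(p,\cdot)$ solves a linear ordinary differential equation whose coefficients are deterministic functions of $(t,p,x_p(t))$, bounded on bounded time intervals. It is therefore adapted and absolutely continuous.

Apply the It\^o formula to $\|e_p\|^2$, where $e_p=x_p-x^*-\chi_t(p,\cdot)$, and integrate over $(p,\omega)$. The interaction contributes a nonpositive term, by the symmetry of $\widehat A_t$. By (\ref{monotone}), the function $W(t)=\int E[\|e_p(t)\|^2]dp$ satisfies
\[
\dot W\leqslant-\kappa_2\alpha_2W+C\alpha_2\big(\|\chi_t\|_\infty^2+\alpha_2\big).
\]
Hence $W(t)\to0$, and the theorem follows.\hfill$\blacksquare$

\end{document}
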